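\documentclass[11pt]{article}

\usepackage[left=1.25in, right=1.25in, top=1in, bottom=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}_n}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\thh}{\hat{\theta}}
\newcommand{\ehh}{\hat{\eta}}
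\newcommand{\ghh}{\hat{\gamma}}
\newcommand{\ahh}{\hat{\alpha}}
\newcommand{\pb}{\overline{\psi}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\one}{\mathbf{1}}

\title{\scshape An Elementary Proof of the Finite-Sample \\ Guarantees for High-Dimensional DML}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand{\abstractname}{\vspace{-1em}}
\maketitle

\begin{abstract}
\textsc{Abstract} \quad Simultaneous confidence bands based on debiased machine learning (DML) rest on a Gaussian approximation to a sup-$t$-statistic. Quintas-Martínez (2022) bounded the error of this approximation by quoting a nearly optimal high-dimensional central limit theorem, an anti-concentration inequality and a maximal inequality. This paper gives a short proof of the same bound that quotes none of them. The main device is to give the normal density exponential tails beyond $\sqrt{2\log p}$, where $p$ is the number of parameters. The derivative estimate behind the central limit theorem then reduces to expanding a product, and one third-order interpolation, with no truncation of the scores, completes the Gaussian approximation. The resulting bound is slightly sharper than the original. The same interpolation also gives the companion guarantee for a continuum of parameters.
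\end{abstract}

\section{Introduction}
Debiased machine learning \citep{ccddhnr} estimates causal parameters from moment conditions that are insensitive, to first order, to errors in a machine-learned nuisance function. When there are many parameters $\theta_{01}, \ldots, \theta_{0p}$, such as the effects of one treatment on many outcomes, joint inference compares the largest $t$-statistic with the largest coordinate of a Gaussian vector $Z \sim \mathcal{N}(0,\Sigma)$. \citet{qm}, henceforth QM, gave an explicit bound on the error
\[
\sup_{t\in\RR}\left|\P\left(\max_{j\le p}\sqrt n\,\frac{\thh_j-\theta_{0j}}{\sigma_j}\le t\right)-\P\left(\max_{j\le p}Z_j\le t\right)\right|,
\]
and a companion bound for a continuum of parameters. These extend the one-parameter guarantee of \citet{cns} and quantify asymptotic results of \citet{bccw}.

Most of the work in QM's proof is done by the results it quotes. The deepest is the central limit theorem (CLT) of \citet{cck23}, which is proved by combining exchangeable pairs, the Slepian--Stein method and a family of mixed smoothing inequalities. The estimation error is controlled by a maximal inequality from \citet{cck14}, which rests on chaining and on concentration for suprema of empirical processes. The CLT cannot be bypassed, since its form for maxima is a special case of QM's theorem (Example~\ref{ex:means}). A simpler proof of the theorem therefore needs a simpler proof of the CLT.

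The purpose of this paper is to give one, together with short proofs of everything else the theorem needs. There are three simplifications. First, we dominate the normal density by a function that agrees with it on $[-\sqrt{2\log p},\sqrt{2\log p}]$ and has exponential tails, as in the density of \citet{huber}. This function changes by a bounded factor under shifts of size $1/\sqrt{\log p}$ on the whole line, and its $p$-fold product has mass at most $e$. The key derivative estimate follows without any case analysis (Lemma~\ref{lem:deriv}). Second, that estimate holds at every base point. Large summands can thus stay in the same third-order Taylor remainder as small ones, and there is no truncation and no covariance to repair (Lemma~\ref{lem:clt}). Third, the entropy bound in the theorem already contains a factor $\log n$, so that a single net replaces chaining and concentration (Lemma~\ref{lem:max}). Apart from calculus and the basic inequalities of probability, the proof uses only Gaussian integration by parts and the bound $\E\max_j|Z_j|\le\sqrt{2\log(2p)}$.

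The closest earlier argument, and the simplest we know for a CLT of order $(\log p)^{3/2}/\sqrt n$, is that of \citet{al}. It removes a factor $\log n$ that we keep, but it is restricted to bounded summands and so does not cover QM's theorem. It relies on Kane's noise-sensitivity theorem, the scalar Berry--Esseen theorem and a fourth-order expansion along a specially calibrated path, none of which is needed here. Our Lemma~\ref{lem:deriv} is a variant, for orthants, of their Lemma~3.1. Bounding local derivatives by the probability of a boundary layer, through a product expansion, is their formulation. What we add is the modified density, which removes the longest step of their proof of that lemma.

The outline of our interpolation is also not new. Smoothing by both a ramp and a Gaussian comes from \citet{cck23}. Bounding the approximation error in terms of itself is a classical method, used by \citet{gotze} and, for rectangles, by \citet{fk} and \citet{lm}, among others. \citet{cckk} and \citet{hc} have recently found the sharp rate for arbitrary covariance matrices, by much longer arguments. With $q$ moments that rate is of order $n^{1/q-1/2}$, so it does not imply the nearly $n^{-1/2}$ rate that QM states under an eigenvalue condition.

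Section~\ref{sec:lin} states the main theorem. Section~\ref{sec:cont} treats a continuum of parameters, where the same lemmas and Dudley's entropy bound replace the coupling theorem that QM quotes. The complete proof of the main theorem consists of Appendices~\ref{sec:proof1} and~\ref{sec:aux}.

\paragraph{Notation} We write $\En$ for the average over an i.i.d.\ sample of size $n\ge2$ from $P$, $\Gn=\sqrt n(\En-\E_P)$ for the empirical process, and $\|\cdot\|_{P,q}$ for the $L^q(P)$ norm. Estimated functions are held fixed inside $\E_P$. The Kolmogorov distance is $\dK(T,T')=\sup_t|\P(T\le t)-\P(T'\le t)|$. The letter $C$ denotes absolute constants that may change from line to line, and for $c>0$ we set
\[
K=K(c)=27(1+3/\sqrt c).
\]
For $x\in\RR^p$, $\|x\|=\max_j|x_j|$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate.

A class of functions $\F$ is \emph{of type $(r,M,v,a)$} if $r\ge2$, $v\ge1$, $a\ge n$, and $\F$ has an envelope $F$ with $\|F\|_{P,r}\le M$ and
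\[
\log\sup_Q N(\varepsilon\|F\|_{Q,2},\F,\|\cdot\|_{Q,2})\le v\log(a/\varepsilon),\qquad 0<\varepsilon\le1.
\]
Here $N$ is the covering number, with arbitrary centers, and $Q$ ranges over finitely supported probability measures with $\|F\|_{Q,2}>0$. Subclasses inherit the type. Taking differences of centers shows that $\F-\F$ is of type $(r,2M,2v,a)$. As in QM, suprema over classes of functions are assumed measurable.

\section{Many Linear Functionals}\label{sec:lin}
The data are i.i.d.\ copies of $(Y,W)$, and the targets are
\[
\theta_{0j}=\E_P[m_j(W,\gamma_{0j})],\qquad j=1,\ldots,p,\quad p\ge2,
\]
where each regression function $\gamma_{0j}$ lies in a linear space $\Gamma\subset L^2(P)$. The outcome $Y$ may also depend on $j$, with no change to the proof.

\begin{assumption}[Linear functionals]\label{ass:lin}
Each map $\gamma\mapsto m_j(w,\gamma)$ is linear, and $\|m_j(\cdot,\gamma)\|_{P,2}\le\bar Q\|\gamma\|_{P,2}$ on $\Gamma$.
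\end{assumption}

Let $\alpha_{0j}$ be the Riesz representer, so that $\E_P[m_j(W,\gamma)]=\E_P[\alpha_{0j}(W)\gamma(W)]$ on $\Gamma$. Given estimators $\ghh_j\in\Gamma$ and $\ahh_j$, which may use the whole sample, define
\[
\psi_j(\gamma,\alpha)=m_j(W,\gamma)+\alpha(W)(Y-\gamma(W)),\qquad \thh_j=\En[\psi_j(\ghh_j,\ahh_j)].
\]
As usual, the residual $Y-\gamma_{0j}(W)$ is orthogonal to $\alpha_{0j}$ and to each possible value of $\ahh_j$. This is automatic when $\gamma_{0j}$ is a conditional expectation, and it is implicit in Proposition~2.2 of QM. The oracle score $\pb_{0j}=\psi_j(\gamma_{0j},\alpha_{0j})-\theta_{0j}$ then has mean zero. Let $\sigma_j^2$ be its variance, and $\Sigma$ the correlation matrix of the $p$ oracle scores.

\begin{assumption}[Moments]\label{ass:mom}
For all $j$:
\begin{enumerate}[(i)]
\item $\E_P[(Y-\gamma_{0j}(W))^2\mid W]\le\bar\sigma^2$.
\item $\sigma_j\ge\sigma_{\min}>0$, and $\Sigma\succeq\lambda_{\min}I$ with $\lambda_{\min}>0$.
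\item $\|\max_k|\pb_{0k}/\sigma_k|\,\|_{P,q}\le b_n$ for some $q\ge4$, and $\E_P[(\pb_{0j}/\sigma_j)^4]\le b_n^2$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Nuisance estimators]\label{ass:nuis}
For all $j$:
\begin{enumerate}[(i)]
\item $\|\ghh_j-\gamma_{0j}\|_{P,2}\le\R(\ghh)$ and $\|\ahh_j-\alpha_{0j}\|_{P,2}\le\R(\ahh)$.
\item $|\alpha_{0j}|$ and $|\ahh_j|$ are bounded by $\bar\alpha$.
\item For some $\delta\ge0$, the following class is of type $(2+\delta,M_n,v_n,a_n)$:
\begin{align*}
\F=\{\psi_k(\gamma,\alpha)-\psi_k(\gamma_{0k},\alpha_{0k}):\ &\|\gamma-\gamma_{0k}\|_{P,2}\le\R(\ghh),\\
&\|\alpha-\alpha_{0k}\|_{P,2}\le\R(\ahh),\ k\le p\}.
\end{align*}
\end{enumerate}
\end{assumption}

\begin{remark}[On the original statement]
We have corrected three misprints in QM, following the proof given there. The variance bound is printed as $\bar\sigma$, the rate of $\ahh_j$ as $\R(\ghh)$, and one factor $\log p$ in the theorem as $\log d$. The restriction $p\ge2$ is implicit, since for $p=1$ the bound would assert exact normality. For $\lambda_{\min}=0$ the bound is infinite.
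\end{remark}

The first assertion below is Theorem~2.3 of QM, where $C$ may depend on $q$ and $K$ on $\delta$.

\begin{theorem}\label{thm:lin}
Let Assumptions \ref{ass:lin}--\ref{ass:nuis} hold, and let $Z\sim\mathcal N(0,\Sigma)$. For every $c>0$,
\[
\dK\left(\max_{j\le p}\sqrt n\,\frac{\thh_j-\theta_{0j}}{\sigma_j},\ \max_{j\le p}Z_j\right)\le C\varrho_n+\frac{6\sqrt{\log p}}{\sigma_{\min}}(\Delta_{1n}+\Delta_{2n})+\frac c{\log n},
\]
where
\begin{align*}
\varrho_n&=\frac{b_n(\log p)^{3/2}\log n}{\sqrt n\,\lambda_{\min}}+\frac{b_n^2(\log p)^2\log n}{n^{1-2/q}\lambda_{\min}}+\left[\frac{b_n^q(\log p)^{3q/2-4}\log n\log(pn)}{n^{q/2-1}\lambda_{\min}^{q/2}}\right]^{\frac1{q-2}},\\
\Delta_{1n}&=K\Big(\big[\big((2+\sqrt2)\bar\alpha+\sqrt2\bar Q\big)\R(\ghh)+\bar\sigma\R(\ahh)\big]\sqrt{3v_n\log(3a_n)}\\
&\qquad\quad+15v_nn^{\frac1{2+\delta}-\frac12}M_n\log(3a_n)\Big),\\
\Delta_{2n}&=\sqrt n\,\R(\ghh)\R(\ahh).
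\end{align*}
Moreover, $\varrho_n$ may be replaced by
\[
\varrho_n'=\frac{(\log p)^{3/2}}{\sqrt n}\left\{\frac{b_n\log n}{\lambda_{\min}}+\left(\frac{b_n^q}{\lambda_{\min}}\right)^{\frac1{q-2}}\right\}\le2\varrho_n.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proof1}. The last two terms of the bound pay for replacing the estimated scores by the oracle scores. We describe here how the first term arises.

Let $\rho$ be the error of the Gaussian approximation to the oracle statistics, taken over all orthants. Moving all faces of an orthant by $w$ changes its probability by at most $C(\rho+w\sqrt{\log p})$. After a common uniform shift of length $w$, the maximum therefore has density at most $C(\rho/w+\sqrt{\log p})$. Lemma~\ref{lem:deriv} bounds the third derivatives along a Slepian interpolation by a multiple of this density. For $w$ of order $\varrho_n'/\sqrt{\log p}$, the outcome is $\rho\le\rho/2+Cw\sqrt{\log p}$.
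\end{proof}

\begin{example}[Sample means]\label{ex:means}
Let $W\in\RR^p$ be centered, let $\Gamma$ consist of the constants, and take $m_j(W,\gamma)=W_j\gamma$, $Y=\gamma_{0j}=\ghh_j=1$ and $\alpha_{0j}=\ahh_j=0$. Then $\thh_j=\En[W_j]$ and we may take $\Delta_{1n}=\Delta_{2n}=0$. As $c\to0$, the theorem becomes the CLT of \citet{cck23} for maxima of i.i.d.\ sums with $q$ moments.
\end{example}

\begin{remark}[On the sharper rate]
For $q=4$ and fixed $b_n$ and $\lambda_{\min}$, passing from $\varrho_n$ to $\varrho_n'$ lowers $(\log p)^2$ to $(\log p)^{3/2}$. A term like the second one in $\varrho_n'$ appears, with additional logarithmic factors, in \citet{bkr}.
\end{remark}

\section{A Continuum of Parameters}\label{sec:cont}
Now the data are i.i.d.\ copies of $W$. For each $u$ in a set $\U$, let $\Psi_u(\theta,\eta)=\E_P[\psi_u(W,\theta,\eta)]$, where $\theta$ ranges over an interval $\Theta_u$ and $\eta$ over a convex set $\TT_u$. The true values satisfy $\Psi_u(\theta_{0u},\eta_{0u})=0$. The estimators lie in $\Theta_u\times\TT_u$ and satisfy $|\En[\psi_u(W,\thh_u,\ehh_u)]|\le n^{-1/2}\epsilon_n$. We list the parts of QM's Assumptions 3.1--3.3 that we use.

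\begin{assumption}[Smoothness and orthogonality]\label{ass:smooth}
Each $\Psi_u$ is twice continuously Gateaux differentiable. For $(\theta,\eta)\in\Theta_u\times\TT_u$, write $\theta_r=\theta_{0u}+r(\theta-\theta_{0u})$, $\eta_r=\eta_{0u}+r(\eta-\eta_{0u})$ and $d=|\theta-\theta_{0u}|\vee\|\eta-\eta_{0u}\|_{P,2}$. For all $r\in[0,1)$:
\begin{enumerate}[(i)]
\item $\partial_r\Psi_u(\theta_{0u},\eta_r)|_{r=0}=0$ and $|\partial_\theta\Psi_u(\theta,\eta_{0u})|>c_1>0$.
\item $\E_P[(\psi_u(W,\theta,\eta)-\psi_u(W,\theta_{0u},\eta_{0u}))^2]\le C_0d^{\,\omega}$, where $\omega>0$.
\item $|\partial_r\Psi_u(\theta,\eta_r)|\le B_{1n}\|\eta-\eta_{0u}\|_{P,2}$ and $|\partial_r^2\Psi_u(\theta_r,\eta_r)|\le B_{2n}d^2$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Nuisance estimators]\label{ass:nuis2}
For all $u$, $\|\ehh_u-\eta_{0u}\|_{P,2}\le\R(\ehh)$. The class $\F=\{\psi_u(\cdot,\theta,\eta):u\in\U,\theta\in\Theta_u,\eta\in\TT_u\}$ is of type $(2+\delta,M_n,v_n,a_n)$, and $0<c_0\le\|f\|_{P,2}\le C_0$ on $\F$.
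\end{assumption}

Put $J_{0u}=\partial_\theta\Psi_u(\theta_{0u},\eta_{0u})$, $\psi_{0u}=\psi_u(\cdot,\theta_{0u},\eta_{0u})$, $\sigma_u=\|\psi_{0u}\|_{P,2}/|J_{0u}|$ and $\pb_{0u}=-\psi_{0u}/(\sigma_uJ_{0u})$.

\begin{assumption}[Oracle scores]\label{ass:score}
The class $\F_0=\{\pb_{0u}:u\in\U\}$ is of type $(q,b_n,V_n,A_n)$ for some $q\ge4$, and $\E_P|f|^3\le C_0b_n$ on $\F_0$.
\end{assumption}

Let $G_P$ be a tight centered Gaussian process on $\F_0$ with covariance $\E_P[ff']$, and write $\Lambda_n=V_n\log(A_nb_n)$.

\begin{theorem}\label{thm:cont}
Let Assumptions \ref{ass:smooth}--\ref{ass:score} hold. For every $c>0$ and $\gamma\in(0,1)$,
\[
\dK\left(\sup_{u\in\U}\sqrt n\,\frac{\thh_u-\theta_{0u}}{\sigma_u},\ \sup_{u\in\U}G_P[\pb_{0u}]\right)\le Cr_{1n}\sqrt{\Lambda_n}+C\left(\gamma+\frac1n\right)+\frac c{\log n},
\]
where $r_{1n}=c_0^{-1}\epsilon_n+\Delta_{1n}+\Delta_{2n}+\Delta_{3n}$ and
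\begin{align*}
\Delta_{1n}&=c_0^{-1}K\left(\sqrt{C_0}\,(\R^\vee)^{\omega/2}\sqrt{2v_n\log a_n}+4v_nn^{\frac1{2+\delta}-\frac12}M_n\log a_n\right),\\
\Delta_{2n}&=\tfrac12c_0^{-1}\sqrt n\,B_{2n}(\R^\vee)^2,\qquad
\Delta_{3n}=\frac{b_n\Lambda_n}{\gamma^{1/2}n^{1/2-1/q}}+\frac{(C_0b_n\Lambda_n^2)^{1/3}}{n^{1/6}},\\
\R^\vee&=\R(\ehh)\vee\frac1{c_1}\left\{\frac{\epsilon_n}{\sqrt n}+\frac K{\sqrt n}\left(C_0\sqrt{v_n\log a_n}+v_nn^{\frac1{2+\delta}-\frac12}M_n\log a_n\right)+B_{1n}\R(\ehh)\right\}.
\end{align*}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proof2}. We linearize as QM does, pass to a finite net of oracle scores, and apply the interpolation behind Theorem~\ref{thm:lin} with a different choice of $w$.
\end{proof}

\begin{remark}[On the constants]
Theorem~3.1 of QM has the bound
\[
\kappa r_{1n}\left(\chi\sqrt{\Lambda_n}+\sqrt{1\vee\log(1/r_{1n})}\right)+D(q)\left(\gamma+\frac{\log n}n\right)+\frac c{\log n}.
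\]
With its constant $d(q)$ set to one, its $r_{1n}$ is termwise at least ours, except in two places. It prints $C_0^{-1}$ in $\Delta_{1n}$ and $\Delta_{2n}$, where its proof obtains $c_0^{-1}$, and it does not track the moment constant $C_0$ in $\Delta_{3n}$. Thus Theorem~\ref{thm:cont} gives the printed bound with $\chi=1$ and $\kappa=C\max\{C_0/c_0,C_0^{1/3}\}$. QM calls $\kappa$ universal, but this must be read with $c_0$ and $C_0$ held fixed.\footnote{Take a single score $\psi=\theta-W/n-\eta^2$, with $W$ a random sign, $\theta,\eta\in[-1,1]$, $\theta_0=\eta_0=0$ and $\ehh=n^{-1/2}$. The assumptions hold with $c_0=1/n$, $C_0=4$, $\delta=\omega=2$ and $\epsilon_n=n^{-2}$. For fixed $\kappa$ and $\gamma=1/\log n$ the printed bound tends to zero, yet the $t$-statistic of the exact root is $\sqrt n\,\En[W]+\sqrt n$.}
\end{remark}

\section{Conclusions}
Both finite-sample guarantees for high-dimensional DML follow from one interpolation inequality and one symmetrization argument. The step that shortens the proof most is to bound Gaussian derivatives by boundary probabilities under a slightly heavier-tailed product measure. This costs only a constant, because the rest of the proof uses nothing about that measure except its total mass.

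Like the original theorems, ours concern the one-sided maximum and use the true standard errors. We also keep the factor $\log n$, which \citet{al} remove for bounded summands. It would be interesting to know whether the sharp bounds for singular covariance matrices admit a proof of similar length.

\clearpage
\begin{appendices}

\section{Proofs}
The lemmas used in this appendix are all proved in Appendix~\ref{sec:aux}.

\subsection{Proof of Theorem~\ref{thm:lin}}\label{sec:proof1}
Let $\hat f_j=\psi_j(\ghh_j,\ahh_j)-\psi_j(\gamma_{0j},\alpha_{0j})\in\F$. Then
\[
\sqrt n(\thh_j-\theta_{0j})=\Gn[\pb_{0j}]+\Gn[\hat f_j]+\sqrt n\,\E_P[\hat f_j].
\]

\paragraph{Bound on the remainder} By linearity,
\[
\hat f_j=m_j(W,\ghh_j-\gamma_{0j})-\ahh_j(\ghh_j-\gamma_{0j})+(\ahh_j-\alpha_{0j})(Y-\gamma_{0j}).
\]
Taking means gives $\E_P[\hat f_j]=-\E_P[(\ahh_j-\alpha_{0j})(\ghh_j-\gamma_{0j})]$, so $\sqrt n\,|\E_P[\hat f_j]|\le\Delta_{2n}$. Taking norms gives
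\[
\|\hat f_j\|_{P,2}\le s:=(\bar Q+\bar\alpha)\R(\ghh)+\bar\sigma\R(\ahh).
\]
Apply \eqref{eq:max} of Lemma~\ref{lem:max} to $\{f\in\F:\|f\|_{P,2}\le s\}$. It shows that $\max_j|\Gn[\hat f_j]|\le\Delta_{1n}$ with probability at least $1-c/\log n$. On that event the sup-$t$-statistic is within $(\Delta_{1n}+\Delta_{2n})/\sigma_{\min}$ of $T'=\max_j\Gn[\pb_{0j}/\sigma_j]$.

\paragraph{Normal approximation} Cauchy--Schwarz and Assumption~\ref{ass:mom}(iii) give $\E_P|\pb_{0j}/\sigma_j|^3\le b_n$. Hence $\dK(T',\max_jZ_j)\le C\varrho_n'$ by Lemma~\ref{lem:clt}(i), and \eqref{eq:perturb} of Lemma~\ref{lem:anti} proves the theorem with $\varrho_n'$. Finally, $\lambda_{\min}\le1$ and $\log n\log(pn)\ge\frac12\log p$. So the second term of $\varrho_n'$ is at most twice the third term of $\varrho_n$, and $\varrho_n'\le2\varrho_n$. \qed

\subsection{Proof of Theorem~\ref{thm:cont}}\label{sec:proof2}
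Write $\hat\psi_u=\psi_u(\cdot,\thh_u,\ehh_u)$, so that
\begin{equation}\label{eq:root}
\big|\sqrt n\,\Psi_u(\thh_u,\ehh_u)+\Gn[\hat\psi_u]\big|\le\epsilon_n.
\end{equation}

\paragraph{Preliminary rate} The mean value theorem, first in $\theta$ and then in $\eta$, gives
\[
c_1|\thh_u-\theta_{0u}|\le|\Psi_u(\thh_u,\eta_{0u})|\le|\Psi_u(\thh_u,\ehh_u)|+B_{1n}\R(\ehh).
\]
Use \eqref{eq:root}, and apply \eqref{eq:max} to $\F$ with $s=C_0$. This gives $\sup_u|\thh_u-\theta_{0u}|\le\R^\vee$ outside an event of probability $c/(2\log n)$.

\paragraph{Linearization} Outside that event, $\hat\psi_u-\psi_{0u}$ belongs to the fixed class $\{f\in\F-\F:\|f\|_{P,2}^2\le C_0(\R^\vee)^\omega\}$. By \eqref{eq:max}, $\sup_u|\Gn[\hat\psi_u-\psi_{0u}]|\le c_0\Delta_{1n}$ outside a further event of probability $c/(2\log n)$. Taylor's theorem and orthogonality give
\[
\sqrt n\,\big|\Psi_u(\thh_u,\ehh_u)-J_{0u}(\thh_u-\theta_{0u})\big|\le c_0\Delta_{2n}.
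\]
Insert both bounds in \eqref{eq:root} and divide by $\sigma_u|J_{0u}|\ge c_0$. With probability at least $1-c/\log n$,
\begin{equation}\label{eq:linear}
\sup_u\big|\sqrt n(\thh_u-\theta_{0u})/\sigma_u-\Gn[\pb_{0u}]\big|\le c_0^{-1}\epsilon_n+\Delta_{1n}+\Delta_{2n}.
\end{equation}

\paragraph{Discretization} Note that $b_n\ge1$. For $\varepsilon\le1$, a finite subset of $\F_0$ whose $L^2(P)$ distances all exceed $\varepsilon$ has at most $(3A_nb_n/\varepsilon)^{V_n}$ elements. Indeed, the law of large numbers provides an empirical measure under which the distances still exceed $\varepsilon$ and the envelope has $L^2$ norm at most $3b_n/2$, and a ball of radius $\varepsilon/2$ then contains at most one element. Take a maximal such set $f_1,\ldots,f_p$ for $\varepsilon=n^{-2}$, repeating $f_1$ if necessary so that $p\ge2$. It is an $n^{-2}$-net, and $\log p\le C\Lambda_n$.

Let $\sup'$ denote the supremum over $f,f'\in\F_0$ with $\|f-f'\|_{P,2}\le n^{-2}$. Lemma~\ref{lem:max} with $\ell=\gamma^{-1/2}$ gives $\sup'|\Gn[f-f']|\le C\Delta_{3n}$ with probability at least $1-2\gamma$. Dudley's bound \citep[Corollary~2.2.8]{vw} states that the expected modulus of continuity at $\varepsilon_0$ of a separable centered Gaussian process is at most $C\int_0^{\varepsilon_0}\sqrt{\log D(\varepsilon)}\,d\varepsilon$, where $D$ is the packing number and distance is the standard deviation of the increment. Thus
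\[
\E\,{\sup}'\,|G_P[f]-G_P[f']|\le C\int_0^{n^{-2}}\sqrt{V_n\log(3A_nb_n/\varepsilon)}\,d\varepsilon\le Cn^{-2}\sqrt{\Lambda_n}.
\]
By Markov's inequality, this modulus is at most $\sqrt{\Lambda_n}/n\le C\Delta_{3n}$ with probability at least $1-C/n$.

\paragraph{Normal approximation} Put $Z_j=G_P[f_j]$. Lemma~\ref{lem:clt}(ii) with $\beta=C_0b_n$ gives $\dK(\max_j\Gn[f_j],\max_jZ_j)\le C\Delta_{3n}\sqrt{\Lambda_n}$. By \eqref{eq:linear} and the discretization, the sup-$t$-statistic is within $Cr_{1n}$ of $\max_j\Gn[f_j]$, except with probability $2\gamma+c/\log n$. Likewise, $\sup_uG_P[\pb_{0u}]$ is within $C\Delta_{3n}$ of $\max_jZ_j$, except with probability $C/n$. Apply \eqref{eq:perturb} to each of these two pairs and add the results. \qed

\section{Auxiliary Results}\label{sec:aux}

The first lemma is a form of the maximal inequality of \citet{cck14}. We prove it by symmetrizing with a negative quadratic term, a device familiar from learning theory \citep[see][]{lrs}.

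\begin{lemma}[Maximal inequality]\label{lem:max}
Let $\F$ be of type $(r,M,v,a)$, with $\|f\|_{P,2}\le s$ on $\F$. For $\ell>0$ put $H=v\log a+\ell$. With probability at least $1-2/\ell^2$,
\[
\sup_{f\in\F}|\Gn[f]|\le27\left(s\sqrt H+n^{1/r-1/2}MH\right).
\]
In particular, with probability at least $1-c/(2\log n)$,
\begin{equation}\label{eq:max}
\sup_{f\in\F}|\Gn[f]|\le K\left(s\sqrt{v\log a}+vn^{1/r-1/2}M\log a\right).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\ell\ge1$ and $M>0$. Denote the observations by $W_i$, and let $\tau=Mn^{1/r}$. The sum $\sum_iF(W_i)\one\{F(W_i)>\tau\}$ has mean at most $\tau$ and variance at most $\tau^2$. By Chebyshev's inequality, with probability at least $1-\ell^{-2}$,
\begin{equation}\label{eq:large}
\sup_f|\Gn[f\one\{F>\tau\}]|\le(2+\ell)\tau/\sqrt n\le3H\tau/\sqrt n.
\end{equation}

Define $\nu$ by $1/\nu=8\tau+s\sqrt{n/H}$, and let $g$ range over the functions $\pm\nu f\one\{F\le\tau\}$, which are bounded by $1/8$. On $[-\frac18,\frac18]^2$, the function $k(x,y)=x-y-8y^2$ is $3$-Lipschitz in each variable. Since $\cosh z\le e^{z^2/2}$, it satisfies
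\begin{equation}\label{eq:swap}
\tfrac12\big(e^{k(x,y)}+e^{k(y,x)}\big)=e^{-4(x^2+y^2)}\cosh\big((x-y)(1+4x+4y)\big)\le1.
\end{equation}
With an independent second sample $W_i'$, we claim that
\[
\E\sup_g\exp\sum_i\big(g(W_i)-\E_P[g]-8\E_P[g^2]\big)\le\E\sup_g\exp\sum_ik\big(g(W_i),g(W_i')\big)\le2ea^{2v}.
\]
The first inequality is Jensen's. For the second, condition on the unordered pairs $\{W_i,W_i'\}$. Apply the entropy bound with $\varepsilon=1/n$ to the empirical measure of those of the $2n$ points at which $F\le\tau$. It yields at most $2(an)^v\le2a^{2v}$ centers such that each $g$ differs from one of them by at most $2n\cdot\nu\tau/n\le1/4$, summed in absolute value over the $2n$ points. Here the centers are set to zero where $F>\tau$ and clipped to $[-\frac18,\frac18]$. Replacing $g$ by its center changes the exponent by less than $1$. For each center, the average over the independent orderings of the pairs is at most $1$, by \eqref{eq:swap}. This proves the claim.

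By Markov's inequality, with probability at least $1-e^{-\ell}\ge1-\ell^{-2}$,
\[
\sup_f|\Gn[f\one\{F\le\tau\}]|\le\frac{8n\nu^2s^2+3H}{\nu\sqrt n}\le11s\sqrt H+24H\tau/\sqrt n.
\]
Now add \eqref{eq:large}. For \eqref{eq:max}, take $\ell=2\sqrt{(\log n)/c}$, which is at most $3c^{-1/2}v\log a$.
\end{proof}

From now on $p\ge2$ and $L=\log p$. For a random vector $V\in\RR^p$, define
\[
\Q_V(r)=\sup_{y\in\RR^p}\big\{\P(V\le y+r)-\P(V\le y)\big\}=\sup_{y\in\RR^p}\P\big(0<\max_j(V_j-y_j)\le r\big).
\]
Adding an independent vector to $V$ does not increase $\Q_V$. A centered Gaussian vector $Z$ with unit variances has $\E\|Z\|\le\sqrt{2\log(2p)}\le2\sqrt L$.

The next inequality is due to \citet{nazarov}. Versions in terms of $\E\|Z\|$, which is what the proof gives, appear in \citet{cckk} and \citet{hc}.

\begin{lemma}[Anti-concentration]\label{lem:anti}
If $Z\sim\mathcal N(0,\Sigma)$ has unit variances, then $\Q_Z(r)\le3r\sqrt L$. Consequently, if $\P(|T-T'|>r)\le\varepsilon$, then
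\begin{equation}\label{eq:perturb}
\dK(T,\max_jZ_j)\le\dK(T',\max_jZ_j)+3r\sqrt L+\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Fix $y$ and $r>0$. Choose a smooth nondecreasing $g:\RR\to[0,3r/2]$ with $g'$ bounded and $g'\ge1$ on $[0,r]$. The function $m(x)=\nu^{-1}\log\sum_je^{\nu(x_j-y_j)}$ is convex, and its gradient $\pi$ is a probability vector. Evaluating both at $Z$ and integrating by parts,
\[
3r\sqrt L\ge\E[g(m)Z^\top\pi]=\E\big[g'(m)\pi^\top\Sigma\pi+g(m)\operatorname{tr}(\Sigma\nabla^2m)\big]\ge\E[g'(m)\pi^\top\Sigma\pi].
\]
As $\nu\to\infty$, $m\to\max_j(Z_j-y_j)$ and $\pi$ concentrates on the maximizing indices. Almost surely, two indices tie only if $\Sigma_{jk}=1$, so $\pi^\top\Sigma\pi\to1$. Dominated convergence gives the first claim. The second follows from $\P(T'\le t-r)-\varepsilon\le\P(T\le t)\le\P(T'\le t+r)+\varepsilon$.
\end{proof}

\begin{lemma}[Third derivatives]\label{lem:deriv}
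Let $h>0$, and let $G$ be a centered Gaussian vector with $\mathrm{Cov}(G)\succeq2Lh^2I$, independent of $V$. Fix $y$ and put $F(x)=\P(x+V+G\le y)$. Then, for every $x\in\RR^p$,
\[
\sum_{j,k,l}\ \sup_{\|z\|\le h}|\partial_{jkl}F(x+z)|\le Ch^{-3}\Q_V(h).
\]
\end{lemma}

\begin{proof}
Move an independent Gaussian part of $G$ into $V$ and rescale. We may then assume $G\sim\mathcal N(0,I)$ and $1/h=\sqrt{2L}\ge1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define
\[
\phi_*(u)=\phi(u)\exp\big\{\tfrac12(|u|-1/h)_+^2\big\},\qquad\Phi_*(u)=\int_{-\infty}^u\phi_*.
\]
Then $\phi\le\phi_*$, the function $\log\phi_*$ is $(1/h)$-Lipschitz, and
\[
\int\phi_*\le1+2h\phi(1/h)\le1+1/p.
\]
So the measure $\mu$ on $\RR^p$ with density $\prod_i\phi_*(u_i)$ has mass at most $e$. Also, $|\phi^{(m)}(u)|\le(1+|u|)^m\phi(u)\le Ch^{-m}\phi_*(u)$ for $m=0,1,2$.

Put $D(u)=\Phi_*(u+2h)-\Phi_*(u+h)$. For $|z|\le h$, the Lipschitz property gives $D(u)\ge e^{-3}h\phi_*(u+z)$. Hence
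\[
\Phi(u+z)\le\Phi_*(u+h),\qquad|\Phi^{(m)}(u+z)|\le Ch^{-m}D(u)\quad(m=1,2,3).
\]
Each nonempty set $J\subset\{1,\ldots,p\}$ equals $\{j,k,l\}$ for at most six ordered triples. Therefore, for $u\in\RR^p$,
\begin{align*}
\sum_{j,k,l}\ \sup_{\|z\|\le h}\Big|\partial_{jkl}\prod_i\Phi(u_i+z_i)\Big|
&\le Ch^{-3}\sum_{J\ne\emptyset}\ \prod_{i\in J}D(u_i)\prod_{i\notin J}\Phi_*(u_i+h)\\
&=Ch^{-3}\Big\{\prod_i\Phi_*(u_i+2h)-\prod_i\Phi_*(u_i+h)\Big\}.
\end{align*}
Since $F(x)=\E\prod_i\Phi(y_i-x_i-V_i)$, it remains to set $u=y-x-V$ and take expectations. The term in braces has mean
\[
\int\big\{\P(V\le y-x-v+2h)-\P(V\le y-x-v+h)\big\}\,\mu(dv)\le e\,\Q_V(h).\qedhere
\]
\end{proof}

\begin{lemma}[Gaussian approximation]\label{lem:clt}
Let $X_1,\ldots,X_n$ be i.i.d.\ centered vectors in $\RR^p$ whose covariance $\Sigma$ has unit diagonal and satisfies $\Sigma\succeq\lambda I$, $\lambda\ge0$. Suppose that $\max_j\E|X_{1j}|^3\le\beta$, and that $\E\|X_1\|^q\le b^q$ for some $q\ge4$. Put $S=n^{-1/2}\sum_iX_i$, $Z\sim\mathcal N(0,\Sigma)$ and $\rho=\sup_y|\P(S\le y)-\P(Z\le y)|$. Then:
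\begin{enumerate}[(i)]
\item $\rho\le CL^{3/2}n^{-1/2}\big\{\lambda^{-1}\beta\log n+(b^q/\lambda)^{1/(q-2)}\big\}$ if $\lambda>0$;
\item $\rho\le C\sqrt L\,\big\{(\beta L^2)^{1/3}n^{-1/6}+bLn^{1/q-1/2}\big\}$ in all cases.
\end{enumerate}
\end{lemma}

\begin{proof}
Unit variances force $b\ge1\ge\lambda$. Fix $w\ge b/\sqrt n$, to be chosen at the end. Let $\zeta=G+U$, where $G\sim\mathcal N(0,2w^2L^{-1}I)$ and the scalar $U$ is uniform on $[0,w]$. We take $Z$, $G$, $U$ and the sample independent.

\medskip\noindent\textbf{Smoothing.} This step is classical \citep[see][]{br}. Put $\Delta(y)=\P(S\le y)-\P(Z\le y)$ and $\rho_\zeta=\sup_y|\E\Delta(y-\zeta)|$. Since $\E\|\zeta\|\le4w$, the event $\|\zeta\|\le16w$ has probability $\pi\ge3/4$. On this event, monotonicity of distribution functions gives, for either sign,
\[
\pm\Delta(y\pm16w-\zeta)\ge\pm\Delta(y)-\Q_Z(32w).
\]
Off the event, the left side is at least $-\rho$. Take expectations, and then the supremum over $y$ and the sign. We obtain $\rho_\zeta\ge(2\pi-1)\rho-\Q_Z(32w)$, so by Lemma~\ref{lem:anti},
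\begin{equation}\label{eq:smoothing}
\rho\le2\rho_\zeta+Cw\sqrt L.
\end{equation}

\medskip\noindent\textbf{Bound on the derivatives.} Let $\xi=X_n/\sqrt n$ and $S'=S-\xi$. As $\xi$ is independent of $S'$ and $\P(\|\xi\|\le2w)\ge1/2$,
\[
\Q_{S'}(2w)\le2\Q_S(6w)\le4\rho+2\Q_Z(6w)\le C(\rho+w\sqrt L).
\]
The last bound also holds for $\Q_Z(2w)$. For $t\in(0,1)$, let $V_t=\sqrt{1-t}\,S'+\sqrt{t/2}\,Z$. One of the two coefficients is at least $1/2$, so $\Q_{V_t}(w)\le C(\rho+w\sqrt L)$. For every $y$, the variable $\max_j(V_{tj}-y_j)+U$ has density at most $\Q_{V_t}(w)/w$. Hence
\[
\Q_{V_t+U}(h)\le Ch(\rho/w+\sqrt L)\qquad\text{for all }h>0.
\]
Now fix $y$, and define
\[
F_t(x)=\P\big(x+\sqrt{1-t}\,S'+\sqrt t\,Z+\zeta\le y\big),\qquad h_t^2=\frac{w^2}{L^2}+\frac{\lambda t}{4L}.
\]
The random vector in $F_t$ is distributed as $V_t+U$ plus an independent Gaussian vector with covariance $t\Sigma/2+2w^2L^{-1}I\succeq2Lh_t^2I$. By Lemma~\ref{lem:deriv},
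\begin{equation}\label{eq:N}
N_t:=\sup_x\sum_{j,k,l}\ \sup_{\|z\|\le h_t}|\partial_{jkl}F_t(x+z)|\le Ch_t^{-2}(\rho/w+\sqrt L).
\end{equation}

\medskip\noindent\textbf{Interpolation.} The function $f(x)=\P(x+\zeta\le y)$ has bounded derivatives of all orders. Let $\mathcal I(t)=\E f(\sqrt{1-t}\,S+\sqrt t\,Z)$, so that $\mathcal I(0)-\mathcal I(1)=\E\Delta(y-\zeta)$. Write $\tau=\sqrt{1-t}$, and let $\xi'$ be an independent copy of $\xi$. Integrate by parts in $Z$, use the symmetry of the summands, and then use $\Sigma=n\E[\xi\xi^\top]$ and $\E\xi=0$:
\begin{align*}
2\mathcal I'(t)&=\E\operatorname{tr}\big(\Sigma\nabla^2F_t(\tau\xi')\big)-\frac n\tau\,\E\big[\xi^\top\nabla F_t(\tau\xi)\big]\\
&=n\int_0^1\E\Big[\xi^\top\big\{\nabla^2F_t(\tau\xi')-\nabla^2F_t(r\tau\xi)\big\}\xi\Big]\,dr.
\end{align*}
Put $\bar\xi_j=|\xi_j|\vee|\xi_j'|$. By the mean value theorem, the last expression in square brackets is at most $2\sum_{j,k,l}\bar\xi_j\bar\xi_k\bar\xi_l|\partial_{jkl}F_t(z)|$ in absolute value, for some $z$ with $\|z\|\le\|\bar\xi\|$. According as $\|\bar\xi\|\le h_t$ or not, this is bounded by
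\[
2\sum_{j,k,l}\bar\xi_j\bar\xi_k\bar\xi_l\sup_{\|z\|\le h_t}|\partial_{jkl}F_t(z)|\qquad\text{or by}\qquad2N_t\|\bar\xi\|^3\le2N_th_t^{3-q}\|\bar\xi\|^q.
\]
We have $\E[\bar\xi_j\bar\xi_k\bar\xi_l]\le2\beta n^{-3/2}$ by H\"older's inequality, and $\E\|\bar\xi\|^q\le2b^qn^{-q/2}$. Thus
\[
|\mathcal I'(t)|\le2N_t\big(\beta n^{-1/2}+b^qn^{1-q/2}h_t^{3-q}\big).
\]
Integrate over $t$, and combine with \eqref{eq:smoothing} and \eqref{eq:N}. For an absolute constant $C_1\ge1$,
\begin{equation}\label{eq:master}
\rho\le C_1\mathcal E\,(\rho+w\sqrt L)+C_1w\sqrt L,\qquad\mathcal E=\frac1w\int_0^1\left(\frac{\beta}{\sqrt n\,h_t^2}+\frac{b^q}{n^{q/2-1}h_t^{q-1}}\right)dt.
\end{equation}

\medskip\noindent\textbf{Choice of $w$.} Let $B=24C_1$. By \eqref{eq:master}, $\rho\le Cw\sqrt L$ whenever $\mathcal E\le12/B$. Both choices below satisfy $w\ge BLb/\sqrt n\ge b/\sqrt n$.

For (i), take $w=BLn^{-1/2}\{\lambda^{-1}\beta\log n+(b^q/\lambda)^{1/(q-2)}\}$. Then $1+\lambda L/(4w^2)\le n$, and integration gives
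\[
\mathcal E\le\frac{4\beta L\log n}{\lambda w\sqrt n}+\frac{8b^q}{(q-3)\lambda}\left(\frac L{w\sqrt n}\right)^{q-2}\le\frac4B+\frac8{B^{q-2}}\le\frac{12}B.
\]
For (ii), take $w=B\{(\beta L^2)^{1/3}n^{-1/6}+bLn^{1/q-1/2}\}$. Using only $h_t\ge w/L$,
\[
\mathcal E\le\frac{\beta L^2}{w^3\sqrt n}+\frac{b^qL^{q-1}}{w^qn^{q/2-1}}\le\frac1{B^3}+\frac1{LB^q}\le\frac{12}B.\qedhere
\]
\end{proof}

\end{appendices}
\end{document}
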